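\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\hel}{\mathsf{H}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Optimal regret of ARX processes in adaptive tracking]
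{On the optimal regret of ARX processes in adaptive tracking with a known nonsmooth noise density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the smallest regret that a controller knowing the noise distribution can achieve on an ARX$(p,q)$ process with unknown coefficients and known input gain. The noise is independent, identically distributed and centered, with a moment of order greater than two. Its density is bounded, or merely in $L^r$ for some $r>1$, and no smoothness or shape condition is imposed. The reference trajectory is deterministic and bounded, with vanishing average energy. From the entropy of the noise under Gaussian smoothing we build an explicit sequence $\Lambda_n$. When it diverges, we prove that the regret of every controller is almost surely at least $(p+q+o(1))\Lambda_n$ for almost every causal plant, and we construct a controller whose regret is at most of that size for every causal and controllable plant. When it converges, the same controller has bounded regret. For instance, the optimal regret is $(p+q)\log\log n$ for the triangular density on $[-1,1]$. An example shows that the smoothed Fisher information gives a wrong criterion for bounded regret.
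\end{abstract}

\maketitle

\section{INTRODUCTION}

\AA str\"om and Wittenmark \cite{AW} proposed to regulate an unknown linear plant by estimating its coefficients by least squares and acting as if the estimates were exact. The price of learning is measured by the regret $R_n$, the part of the accumulated squared tracking error that would have been avoided had the plant been known. Lai \cite{Lai} obtained a logarithmic lower bound for Gaussian noise, and Lai and Wei \cite{LW87} built regulators which reach it. Guo and Chen \cite{GC} proved that the least squares regulator with known input gain is stable and optimal. Guo \cite{Guo} established its logarithm law, which for a causal and controllable ARX$(p,q)$ process with noise variance $\sigma^2$ reads
\begin{equation}\label{LOGLAW}
R_n\sim (p+q)\,\sigma^2\log n \hspace{1cm}\text{a.s.}
\end{equation}
More recently, Singh et al.\ \cite{Singh} gave finite-time bounds for a modified regulator, and Liu \cite{Liu} obtained the logarithm law for least squares with unknown input gain.

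Bercu and V\'azquez \cite{BV18} connected \eqref{LOGLAW} with the almost sure central limit theorem. With the aim of learning more about the noise distribution, they also showed that the tracking errors reveal its even moments. The noise density itself was estimated by Bercu and Portier \cite{BP}. These works lead to a natural question: what is knowledge of the noise distribution worth for control? In other words, by what should \eqref{LOGLAW} be replaced for the best controller?

For regular densities, the classical answer is that $\sigma^2$ gives way to the inverse of the Fisher information, see Nemirovskii and Tsypkin \cite{NT}. Outside the regular case, the closest results that we know of concern the estimation of a location parameter. Ibragimov and Has'minskii \cite{IH} treated densities with isolated singularities of prescribed type. Gupta et al.\ \cite{GLPV,GLP} obtained error bounds for general distributions in terms of the Fisher information of the noise after Gaussian smoothing.

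The goal of this paper is to answer the question, with the exact constant and in the almost sure sense, without any smoothness assumption. We work with a known input gain and a bounded deterministic reference of vanishing average energy. The noise is independent and identically distributed, with a moment of order greater than two and a density in $L^r$ for some $r>1$. Let $\cH(h)$ be the differential entropy of the noise after addition of an independent $\cN(0,h^2)$ variable, and set
\begin{equation}\label{DEFJ}
J(h)=\sup_{0<t<h}\frac{\cH(h)-\cH(t)}{h^2\log (h/t)},
\hspace{1cm}
\Lambda_n=\sum_{k=1}^n\frac{1}{k\,J(k^{-1/2})}.
\end{equation}
We show that, for almost every causal plant, the optimal regret is equivalent to $(p+q)\Lambda_n$ if $\Lambda_n$ diverges, and is bounded otherwise.

The supremum in \eqref{DEFJ} has a simple heuristic meaning. Suppose that the density carries a ripple of amplitude $\alpha$ and very high frequency $\omega$. Each observation contains about $\alpha^2$ units of information coming from the ripple, while about $\log\omega$ units are needed to locate the parameter to within one wavelength. Once $n\alpha^2$ is well above $\log\omega$, a global search can exploit the ripple, although least squares is still far too inaccurate to resolve it. The main difficulty is the converse: well before that time, the ripple is useless under every feedback law.

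Our proof of the converse rests on a soft covering theorem in the spirit of Wyner \cite{Wyner} and Han and Verd\'u \cite{HV}. A similar threshold occurs in sparse regression \cite{RXZ}. Here the role of the random codebook is played by the outputs of the closed loop, which depend on the parameter and on the controller. We handle this dependence with a Fourier estimate inspired by Kaufman's proof of the projection theorem \cite{Kaufman}. We then use a version of the van Trees inequality \cite{GL} which holds with high probability. Lower bounds on accumulated prediction errors for almost every parameter go back to Rissanen \cite{Rissanen}. Our controller combines a smoothed score correction, as in \cite{Stone,GLP}, with maximum likelihood on a grid, analyzed as in \cite{BC}.

Section \ref{SARX} introduces the model and the function $J$. Section \ref{SMR} contains the main results and the controller, Section \ref{SEX} gives examples, and Section \ref{SC} concludes. The two inequalities behind the lower bound are established in Appendix A. The main results are proved in Appendix B.

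\section{ARX processes}\label{SARX}

Let $p,q\geq1$ and $d=p+q$. We consider the scalar process defined for $n\geq0$ by
\begin{equation}\label{MOD}
X_{n+1}=\theta^T\Phi_n+U_n+\veps_{n+1},
\end{equation}
where $\theta=(a_1,\ldots,a_p,b_1,\ldots,b_q)^T$ is unknown,
$\Phi_n=(X_n,\ldots,X_{n-p+1},U_{n-1},\ldots,U_{n-q})^T$, and $\Phi_0$ is deterministic. The following assumptions are in force throughout.

\begin{itemize}
\item[(H1)] The $\veps_n$ are independent and identically distributed, with mean zero, variance $\sigma^2$ and a finite moment of some order $a>2$. They have a density $f$ which belongs to $L^r(\dR)$ for some $r>1$.
\item[(H2)] The reference trajectory $(x_n)$ is deterministic and bounded, and $\sum_{k\leq n}x_k^2=o(n)$.
\end{itemize}

A \emph{controller} chooses $U_n$ as a measurable function of $X_1,\ldots,X_n$ and of auxiliary random draws independent of the noise. It may depend on $f$, $p$, $q$, $\Phi_0$ and $(x_n)$, but not on $\theta$. We write $\cF_n$ for the $\sigma$-algebra generated by the outputs and draws up to time $n$. With $\pi_n=\theta^T\Phi_n+U_n-x_{n+1}$, we have $X_{n+1}-x_{n+1}=\pi_n+\veps_{n+1}$, and the regret is
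$$
R_n=\sum_{k=0}^{n-1}\pi_k^2 .
$$
By the strong law for martingales, the excess cost $\sum_{k=1}^n((X_k-x_k)^2-\veps_k^2)$ equals $(1+o(1))R_n+O(1)$ a.s.

Let $A(z)=1-a_1z-\cdots-a_pz^p$ and $B(z)=1+b_1z+\cdots+b_qz^q$. The parameter $\theta$ is \emph{causal} if $B$ has no zero in the closed unit disk. It is \emph{controllable} if $A-1$ and $B$ are coprime and $(a_p,b_q)\neq(0,0)$, which holds for Lebesgue almost every $\theta$. Denoting by $(e_i)$ the canonical basis of $\dR^d$ and setting $e_*=e_1+e_{p+1}$, we have
\begin{equation}\label{STATE}
\Phi_{n+1}=F\Phi_n+e_1\veps_{n+1}+e_*(\pi_n+x_{n+1}).
\end{equation}
Here the first row of $F$ is zero, row $p+1$ is $-\theta^T$, and every other row $i$ is $e_{i-1}^T$. Causality means that $F$ has spectral radius less than one. Controllability means that $e_1,Fe_1,\ldots,F^{d-1}e_1$ span $\dR^d$. For causal $\theta$, the process $\Phi_n^\circ=\sum_{k=1}^nF^{n-k}e_1\veps_k$ satisfies
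\begin{equation}\label{IDEAL}
\frac1n\sum_{k\leq n}\Phi_k^\circ\Phi_k^{\circ T}\longrightarrow\Sigma\quad\text{a.s.},
\hspace{0.8cm}
\sum_{k\leq n}\|\Phi_k-\Phi_k^\circ\|^2\leq C\Bigl(1+R_n+\sum_{k\leq n}x_k^2\Bigr),
\end{equation}
where $\Sigma=\sigma^2\sum_{k\geq0}F^ke_1(F^ke_1)^T$. This is the matrix $\sigma^2L$ of \cite{BV18}. It is positive definite when $\theta$ is controllable.

We now collect some facts on the noise. Let $Z$ be a standard Gaussian variable independent of $\veps_1$, let $\varphi_h$ be the density of $hZ$, and put
$$
f_h=f*\varphi_h,\qquad s_h=-f_h'/f_h,\qquad I(h)=\int s_h^2f_h,\qquad \cH(h)=\Ent(f_h)=-\int f_h\log f_h .
$$
It is classical, see \cite{Barron}, that $I$ is nonincreasing and that
\begin{equation}\label{BRUIJN}
s_h(y)=\frac{\dE[Z\,|\,\veps_1+hZ=y]}{h},\qquad \frac1{\sigma^2+h^2}\leq I(h)\leq\frac1{h^2},\qquad \cH'(h)=hI(h).
\end{equation}
The limit $I_f\in(0,\infty]$ of $I(h)$ as $h\to0$ is the Fisher information of $f$. The last identity in \eqref{BRUIJN} gives
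\begin{equation}\label{MAXF}
J(h)=\sup_{\lambda>1}\frac1{\log\lambda}\int_{1/\lambda}^1vI(hv)\,dv .
\end{equation}
Hence $J$ is nonincreasing and $I(h)\leq J(h)\leq\min(I_f,h^{-2})$. Restricting the integral to $[1/4,1/2]$, or splitting it in two, we also find
\begin{gather}
I(h/2)\leq 15\,\frac{\cH(h)-\cH(h/4)}{h^2\log4}\leq15J(h),\label{J1}\\
J(\lambda h)\leq I(h)+\lambda^{-2}J(h)\hspace{1cm}(\lambda\geq1).\label{J2}
\end{gather}
Finally, $w(t)=1/J(e^{-t/2})$ is nonincreasing and bounded on $[0,\infty)$, so that
\begin{equation}\label{LAMINT}
\Lambda_n=\int_0^{\log n}w(t)\,dt+O(1).
\end{equation}

\section{MAIN RESULTS}\label{SMR}

Our first result applies to all controllers, with no requirement of stability or continuity.

\begin{thm}\label{TLOW}
Assume \textup{(H1)} and \textup{(H2)}, and suppose that $\Lambda_n\to\infty$. For every controller and Lebesgue almost every causal $\theta$,
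$$
\liminf_{n\to\infty}\frac{R_n}{\Lambda_n}\geq p+q\hspace{1cm}\text{a.s.}
$$
\end{thm}

\begin{rem}
An exceptional set cannot be avoided, since the control $U_n=x_{n+1}-\theta_0^T\Phi_n$ has no regret when $\theta=\theta_0$.
\end{rem}

We next construct a controller which attains this bound. It runs two least squares estimators, both started at zero. The first one is the usual estimator, and the second one uses regressors $W_k$ and responses $Y_{k+1}$ defined below:
\begin{align*}
\wh\theta_{n+1}&=S_n^{-1}\sum_{k=0}^n\Phi_k(X_{k+1}-U_k),& S_n&=\Id+\sum_{k=0}^n\Phi_k\Phi_k^T,\\
\check\theta_{n+1}&=Q_n^{-1}\sum_{k=0}^nW_kY_{k+1},& Q_n&=\Id+\sum_{k=0}^nW_kW_k^T .
\end{align*}
Time is divided into epochs $[N,2N)$, where $N$ runs through the powers of two from some large $N_0$ on. Before $N_0$ we set $W_n=0$. To the epoch $[N,2N)$ we attach
$$
\ell=\ell_N=\exp\bigl(\sqrt{\log N}\bigr),\qquad h=\ell^6/\sqrt N,\qquad m=\lfloor N/\ell\rfloor .
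$$

The epoch is called \emph{coarse} if $J(h)\leq\ell^4$. In that case we put $\psi=(s_h*\varphi_h)/I(h)$ and
$$
Y_{n+1}=\wh\theta_n^{\,T}\Phi_n+\psi\bigl(X_{n+1}-U_n-\wh\theta_n^{\,T}\Phi_n\bigr).
$$

Otherwise the epoch is called \emph{fine}, and its first $(d+1)m$ steps form a \emph{window}. We choose $t\leq h/2$ such that
\begin{equation}\label{CHOICE}
\cH(h)-\cH(t)\geq\tfrac1{15}\,h^2J(h)\log(h/t).
\end{equation}
This is possible by \eqref{J1}, because the terms of \eqref{MAXF} with $\lambda\leq2$ are at most $I(h/2)$. At the end of the window we draw independent standard Gaussian variables $Z_0,\ldots,Z_{m-1}$. With $n_i=N+(d+1)i+d$, let $\widetilde\theta_N$ maximize
\begin{equation}\label{MLE}
\vartheta\longmapsto\prod_{i=0}^{m-1}f_t\bigl(X_{n_i+1}-U_{n_i}+tZ_i-\vartheta^T\Phi_{n_i}\bigr)
\end{equation}
over the points of the grid $(t/N)\mathbb{Z}^d$ within distance one of $\wh\theta_N$. For the rest of the epoch we put $Y_{n+1}=\widetilde\theta_N^{\,T}\Phi_n$.

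In both kinds of epoch, $W_n=\Phi_n$ if $n$ is not in a window and $\|\Phi_n\|\leq\ell$, and $W_n=0$ otherwise. The control is
\begin{equation}\label{CONTROL}
U_n=x_{n+1}-\wh\theta_n^{\,T}\Phi_n-[u_n]_n,
\hspace{0.8cm}
u_n=\begin{cases}(\wh\theta_N-\wh\theta_n)^T\Phi_n&\text{in a window},\\
(\check\theta_n-\wh\theta_n)^TW_n&\text{otherwise},\end{cases}
\end{equation}
where $[u]_n$ is the point of $[-1/\log(n+2),1/\log(n+2)]$ closest to $u$.

\begin{thm}\label{TUP}
Assume \textup{(H1)} and \textup{(H2)}. For every causal and controllable $\theta$, the controller \eqref{CONTROL} satisfies
$$
R_n\leq\bigl(p+q+o(1)\bigr)\Lambda_n+O(1)\hspace{1cm}\text{a.s.}
$$
Consequently, if $\Lambda_n\to\infty$, then $R_n\sim(p+q)\Lambda_n$ a.s.\ for almost every causal $\theta$.
\end{thm}

Together, the two theorems decide when adaptation has a finite total cost.

\begin{cor}\label{CTEST}
Assume \textup{(H1)} and \textup{(H2)}. If
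\begin{equation}\label{TEST}
\int_0^1\frac{dh}{hJ(h)}<\infty,
\end{equation}
then the controller \eqref{CONTROL} has a.s.\ bounded regret for every causal and controllable $\theta$. If \eqref{TEST} fails, then for every controller and almost every causal $\theta$, $R_n\to\infty$ a.s.
\end{cor}

\begin{rem}\label{RFISH}
Since $I(h)\leq J(h)\leq I_f$, we have $\Lambda_n/\log n\to1/I_f$, and the classical constant is recovered when $I_f$ is finite. Moreover $\sigma^2I_f\geq1$, with equality only for Gaussian noise. Thus, under \textup{(H1)}, the law \eqref{LOGLAW} is optimal if and only if the noise is Gaussian.
\end{rem}

\section{Examples}\label{SEX}

Three regimes already appear within an elementary family, which contains the uniform density $(\alpha=0)$ and the triangular density $(\alpha=1)$.

\begin{cor}\label{CPOWER}
Assume \textup{(H2)} and let $f(y)=\frac{\alpha+1}2(1-|y|)^\alpha$ on $(-1,1)$, where $\alpha>-1$. The optimal regret, in the sense of Theorems \ref{TLOW} and \ref{TUP}, is given in Table 1.
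\end{cor}

\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|}
\hline
$-1<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\
\hline
bounded & $(p+q)\log\log n$ & $(p+q)\frac{\alpha-1}{\alpha^2(\alpha+1)}\log n$\\
\hline
\end{tabular}\\[2ex]
Table 1. Optimal regret.
\end{center}

\medskip
Our second example consists of continuous densities lying between two constant multiples of the Gaussian density. It shows that $J$ cannot be replaced by the smoothed Fisher information $I$.

\begin{cor}\label{CLAC}
Let $\omega_1\geq4$ and $\omega_{j+1}\geq\omega_j^2$, and let $f(y)$ be proportional to
$$
e^{-y^2/2}\Bigl(1+\sum_{j\geq1}2^{-j-1}\cos(\omega_jy)\Bigr).
$$
Then \eqref{TEST} holds if and only if $\sum_j4^j\omega_j^{-2}\log\log\omega_{j+1}<\infty$. In particular, if $\omega_{j+1}=\exp(\omega_j^2)$, then \eqref{TEST} holds although $\int_0^1dh/(hI(h))=\infty$. If $\omega_{j+1}=\exp(\exp(\omega_j^2))$, then \eqref{TEST} fails.
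\end{cor}

\section{Conclusion}\label{SC}

Under (H1) and (H2), we have found the exact first-order value of knowing the noise distribution in adaptive tracking. It replaces $\sigma^2\log n$ in the logarithm law by $\Lambda_n$, which depends on the noise only through its entropy under Gaussian smoothing. The lower bound applies a fortiori to controllers that ignore $f$. Our controller does use $f$, and we make no claim on the computational cost of the search \eqref{MLE}. Noise distributions with no density in any $L^r$, $r>1$, are not covered.

\section*{Appendix A \\ Two inequalities for controlled processes}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{thm}{0}
\setcounter{lem}{0}

We write $\KL$ for the Kullback divergence, $\MI$ for the mutual information, and $\hel(\sfp,\sfq)=\|\sqrt\sfp-\sqrt\sfq\|_2$ for the Hellinger distance between densities. Recall that $\hel^2$ is jointly convex, that it is bounded by both $\KL$ and the $L^1$ distance, and that $\hel^2(f_h,f_h(\cdot-v))\leq v^2I(h)/4$. If $0<t<h$ and $V$ has the $\cN(0,h^2-t^2)$ distribution, then
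\begin{equation}\label{MI}
\cH(h)-\cH(t)=\dE\bigl[\KL(f_t(\cdot-V)\,\|\,f_h)\bigr].
\end{equation}

We shall also use two elementary bounds. The first one is a continuity property of the entropy. If $\sfp$ and $\sfq$ are densities whose $L^r$ norms and second moments are bounded by a fixed constant, then
\begin{equation}\label{CONT}
\Ent(\sfq)-\Ent(\sfp)\leq C\|\sfp-\sfq\|_1^{1/2}.
\end{equation}
Indeed, let $v=\|\sfp-\sfq\|_1/2$ and write $\sfp=(1-v)\sfp_0+v\sfp_1$ and $\sfq=(1-v)\sfp_0+v\sfq_1$ with densities $\sfp_0,\sfp_1,\sfq_1$. The left side of \eqref{CONT} is at most the binary entropy of $v$ plus $v(\Ent(\sfq_1)-\Ent(\sfp_1))$. The second moment of $\sfq_1$ is at most $C/v$, so $\Ent(\sfq_1)\leq C\log(C/v)$. Jensen's inequality gives $-\Ent(\sfp_1)\leq\frac r{r-1}\log\|\sfp_1\|_r\leq C\log(C/v)$, and \eqref{CONT} follows. The same use of Jensen's inequality shows that $\cH$ is bounded on $(0,1]$.

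The second bound is a form of an inequality of \cite{KLS}. Let $P$ and $P'$ be the laws of two finite random sequences, with successive conditional densities $\sfp_k$ and $\sfp_k'$. If $v=\dE_P[\sum_k\hel^2(\sfp_k,\sfp_k')]$, then
\begin{equation}\label{CHAIN}
\sup_\cE|P(\cE)-P'(\cE)|\leq2\sqrt v+5v .
\end{equation}
To see this, put $y_k=(\sfp_k'/\sfp_k)^{1/2}-1$. Under $P$, it has conditional mean $-\hel^2(\sfp_k,\sfp_k')/2$ and conditional second moment at most $\hel^2(\sfp_k,\sfp_k')$. It remains to take expectations in $(1-\prod(1+y_k)^2)_+\leq2|\sum y_k|+4\sum y_k^2$.

The next lemma says that three consecutive steps of the process smooth out the noise, provided that the distribution of the coefficient $a_1$ is not too concentrated.

\begin{lem}\label{LFOURIER}
Let $M,K\geq1$. Let $\Pi$ be a measure on $[0,1]$ of mass at most one, which gives mass at most $K\sqrt v$ to every interval of length $v$. Let $g_1:\dR^2\to[0,M]$ and $\chi:\dR\to\dR$ be measurable. Let $g_2,g_3:\dR\to[0,M]$ vanish outside $[-M,M]$ and have integrals at most one. Define
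$$
P_{x,y}(z)=\int g_1(\delta,x)\,g_2(y-\chi(x)-\delta x)\,g_3(z-\delta y)\,\Pi(d\delta).
$$
Then, for an absolute constant $C$ and all $0<\beta\leq1$,
$$
\int_{-M}^M\int_{-M}^M\|P_{x,y}-P_{x,y}*\varphi_\beta\|_1\,dx\,dy\leq CM^4K^{1/2}\beta^{1/16}.
$$
\end{lem}

\begin{proof}
The Fourier transform of $P_{x,y}$ at $\xi$ is $\wh g_3(\xi)T(x,y,\xi)$, where
$$
T(x,y,\xi)=\int g_1(\delta,x)\,g_2(y-\chi(x)-\delta x)\,e^{i\xi\delta y}\,\Pi(d\delta).
$$
Set $\gamma(v,\omega)=\int g_2(u)g_2(u+v)e^{i\omega u}du$ and $\Gamma(\omega)=\int|\gamma(v,\omega)|^2dv$. Expanding the square and integrating in $y$, we obtain, with $\Delta=\delta-\delta'$,
$$
\Theta(\xi):=\int_{-M}^M\int_\dR|T(x,y,\xi)|^2dy\,dx\leq M^2\iint\int_{-M}^M|\gamma(\Delta x,\Delta\xi)|\,dx\,\Pi(d\delta)\Pi(d\delta').
$$
Plancherel's formula gives $\int\Gamma=2\pi\|g_2\|_2^4\leq2\pi M^2$ and $\iint|\partial_\omega\gamma|^2\leq2\pi M^4$, whence $\int|\Gamma'|\leq4\pi M^3$. Therefore $\sum_{n\in\mathbb Z}\sup_{[n,n+1]}\Gamma\leq6\pi M^3$, and for all $\delta'$ and $\xi\neq0$,
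$$
\int\Gamma(\Delta\xi)\,\Pi(d\delta)\leq6\pi M^3K|\xi|^{-1/2}.
$$
Let $v=|\xi|^{-1/4}$. The pairs with $|\Delta|\leq v$ have mass at most $K\sqrt{2v}$, and for them we use $|\gamma|\leq M$. For the other pairs, the integral in $x$ is at most $(2M\Gamma(\Delta\xi)/v)^{1/2}$. The Cauchy--Schwarz inequality now yields
$$
\Theta(\xi)\leq CM^4K\bigl(v^{1/2}+v^{-1/2}|\xi|^{-1/4}\bigr)\leq CM^4K|\xi|^{-1/8}.
$$
Since $(1-\wh\varphi_\beta(\xi))^2\leq|\beta\xi|^{1/8}$ and $\|g_3\|_2^2\leq M$, it follows that
$$
\int_{-M}^M\int_{-M}^M\|P_{x,y}-P_{x,y}*\varphi_\beta\|_2^2\,dx\,dy\leq CM^5K\beta^{1/8}.
$$
This gives the required bound on the region $|z|\leq3M$, by Cauchy--Schwarz. As $P_{x,y}$ vanishes outside $[-2M,2M]$, the region $|z|>3M$ contributes at most $2M^2\dP(\beta|Z|>M)\leq2M^2\beta$.
\end{proof}

In the remainder of this appendix, $\dP_\theta$ denotes the law of the controlled process when $\veps_1$ and $\veps_2$ are replaced by independent $\cN(0,\sigma^2+1)$ variables. We write $\dP_\theta^h$ when, in addition, the later noise variables have density $f_h$. The constants do not depend on the controller.

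\begin{thm}\label{TCOVER}
Assume \textup{(H1)} and let $0<\eta<1$. There is a constant $C$ and, for every large $N$, a number $\tau\in(0,N^{-4}]$ with the following property. Suppose that $1/N\leq h\leq1$ and $h^2J(h)\leq N^{-1-\eta}$. Then, for every controller, every $\theta\in\dR^d$ and every event $\cE\in\cF_N$ on which $\max_{k\leq N}|X_k|\leq N$,
$$
\frac1\tau\int_0^\tau\dP_{\theta+\delta e_1}(\cE)\,d\delta\leq\dP_\theta^h(\cE)+\frac C{\log N}.
$$
\end{thm}

\begin{proof}
Condition on the auxiliary draws. Then $\chi_k=\theta^T\Phi_k+U_k$ is a fixed function of $X_{1:k}=(X_1,\ldots,X_k)$, and under $\dP_{\theta+\delta e_1}$ we have $X_{k+1}=\chi_k+\delta X_k+\veps_{k+1}$.

Let $M=N^{\max(2,4/(r-1))}$. By Markov's inequality, each noise density $g$ gives mass $O(N^{-4})$ to the set where $|y|>M$ or $g(y)>M$. Put $\tau_j=2^{-2^j}$ and $\beta_j=\tau_j^{64}$. Let $j_0$ be the first index with $\tau_{j_0}\leq M^{-4}$, and set $\tau=\tau_{j_0}$ and $\beta=\beta_{j_0}$. Note that $2^{j_0}$ is of order $\log N$. Let $\delta$ be uniform on $[0,\tau)$. For $j\geq j_0$, let $D_j$ be the dyadic interval of length $\tau_j$ containing $\delta$.

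We define a modified process recursively by $X_{k+1}=\chi_k+E_{k+1}$, where
$$
E_{k+1}=\veps_{k+1}+V_k,\qquad V_k=\delta X_k\ind_{\{|X_k|\leq M\}}+\beta Z_{k+1}\ind_{\mathcal{B}_k},
$$
and the $Z_k$ are fresh standard Gaussian variables. To define $\mathcal{B}_k$, let $\Pi_l$ be the conditional law of $\delta$ given $X_{1:l}$ in the modified process. Then $\mathcal{B}_k$ is the event that $\max_{l\leq k}|X_l|>M$, or that for some $l\leq k-2$ and $j\geq j_0$,
\begin{equation}\label{BARRIER}
\Pi_l(D_j)>\tau_j^{3/4}/\tau .
\end{equation}
If the original process lies in $\cE$ and \eqref{BARRIER} occurs for no $l\leq N$, the two processes coincide up to time $N$. It is therefore enough to show that \eqref{BARRIER} is unlikely and that the law of the modified process is close to $\dP_\theta^h$. From now on, everything refers to the modified process.

\smallskip
\emph{Step 1. The conditional densities are smooth.} For $k\geq2$ and $j\geq j_0$, let $\sfp_{k,j}$ and $\sfq_{k,j}$ be the conditional densities, given $(X_{1:k},D_j)$, of $E_{k+1}$ and of $E_{k+1}+\beta_jZ_{k+1}\ind_{\mathcal{B}_k^c}$ respectively. We claim that
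\begin{equation}\label{SMOOTH}
\dE\|\sfp_{k,j}-\sfq_{k,j}\|_1\leq CN^{-4}.
\end{equation}
Only the event $\mathcal{B}_k^c$ contributes. Condition on $X_{1:k-2}$, all of whose entries may be assumed bounded by $M$. For a dyadic interval $D$ of length $\tau_j$, let $\Pi$ be the restriction of $\Pi_{k-2}$ to those $\delta\in D$ for which \eqref{BARRIER} fails at all levels and all $l\leq k-2$.

An interval of length $v\in[\tau_i,\tau_{i-1})$, with $i>j_0$, meets at most $3v/\tau_i$ dyadic intervals of length $\tau_i$. Its $\Pi$-mass is thus at most $3v\tau_i^{-1/4}/\tau\leq3\sqrt v/\tau$. The last bound is trivial for $v\geq\tau$.

On the event $\mathcal{B}_k^c\cap\{\delta\in D\}$, the joint density of $(X_{k-1},X_k,E_{k+1})$ at $(x,y,z)$ vanishes unless $|x|,|y|\leq M$. There it has the form $P_{x,y}(z)$ of Lemma \ref{LFOURIER}, where $g_2$ and $g_3$ are the densities of $\veps_k$ and $\veps_{k+1}$, and $g_1(\delta,x)$ is the density of $\veps_{k-1}$ at $x-\chi_{k-2}-\delta X_{k-2}$. Setting these three noise densities to zero where they or their arguments exceed $M$ in modulus removes a mass $O(N^{-4})$, in total over all $D$. We apply Lemma \ref{LFOURIER} with $K=3/\tau$ and sum over the $\tau/\tau_j$ intervals $D$. The result is at most $C(\tau/\tau_j)M^4\tau^{-1/2}\tau_j^4\leq C\tau_j$, which proves \eqref{SMOOTH}.

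\smallskip
\emph{Step 2. The posterior does not concentrate.} As $\beta\geq\beta_j$, the density $\sfq_{k,j}$ is a mixture of translates of $f_{\beta_j}$, so its entropy is at least $\cH(\beta_j)$. By \eqref{CONT} and \eqref{SMOOTH},
$$
\Ent(E_{k+1}\,|\,X_{1:k},D_j)\geq\cH(\beta_j)-CN^{-2}.
$$
On the other hand, $V_k$ is independent of $\veps_{k+1}$ given $X_{1:k}$, and $\dE[V_k^2]\leq2N^{-12}$. Adding an independent variable $hZ$ increases the entropy. Hence, by data processing and the Gaussian channel bound,
$$
\Ent(E_{k+1}\,|\,X_{1:k})\leq\cH(h)+\MI(V_k;V_k+hZ\,|\,X_{1:k})\leq\cH(h)+\frac{\dE[V_k^2]}{2h^2}\leq\cH(h)+N^{-2}.
$$
The two initial Gaussian steps carry an information at most $\dE[V_0^2+V_1^2]$. The chain rule therefore gives
$$
\MI(D_j;X_{1:N})\leq N\bigl(\cH(h)-\cH(\beta_j)\bigr)+C\leq C\min(2^jN^{-\eta},N)+C,
$$
where we used the definition of $J(h)$ and the boundedness of $\cH$.

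The sequence $\iota_l=\log(\tau\Pi_l(D_j)/\tau_j)$ is a submartingale for the filtration generated by $(D_j,X_{1:l})$. We have $\dE[\iota_N]=\MI(D_j;X_{1:N})$, and $\dE[\iota_N^-]\leq\dE[e^{-\iota_N}]\leq1$. Moreover \eqref{BARRIER} means that $\iota_l>2^{j-2}\log2$. By Doob's inequality, the probability that \eqref{BARRIER} occurs for some $l\leq N$ and $j\geq j_0$ is at most
$$
C\sum_{j\geq j_0}\bigl(\min(N^{-\eta},2^{-j}N)+2^{-j}\bigr)\leq\frac C{\log N}.
$$

\smallskip
\emph{Step 3. Comparison with $\dP_\theta^h$.} Let $V$ have the $\cN(0,h^2-\beta^2)$ distribution. By the triangle inequality, $\hel(f_\beta,f_h)\leq\hel(f_\beta(\cdot-V),f_h)+|V|\sqrt{I(h)}/2$. Thus \eqref{MI} yields
$$
\hel^2(f_\beta,f_h)\leq2\bigl(\cH(h)-\cH(\beta)\bigr)+h^2I(h)/2\leq CN^{-1-\eta}\log N .
$$
Since $D_{j_0}=[0,\tau)$, the density $\sfp_{k,j_0}$ is that of $E_{k+1}$ given $X_{1:k}$. The density $\sfq_{k,j_0}$ is a mixture of translates of $f_\beta$ by amounts at most $\tau M\leq N^{-6}$. By convexity and \eqref{SMOOTH}, we get $\dE[\hel^2(\sfp_{k,j_0},f_h)]\leq CN^{-1-\eta}\log N$ for $k\geq2$. For $k=0,1$, the mean squared distance to the $\cN(0,\sigma^2+1)$ density is at most $\dE[V_k^2]$. By \eqref{CHAIN}, the law of $X_{1:N}$ is within $C(N^{-\eta}\log N)^{1/2}$ of its law under $\dP_\theta^h$ in total variation.
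\end{proof}

Our second inequality is a van Trees bound which holds with high probability after averaging over many time scales. We write $\|v\|_G^2=v^TGv$.

\begin{thm}\label{TTREES}
Fix $\rho>1$, $c>0$, $0<\eta<1$ and a positive definite matrix $G$. Let $k_i=\lceil\rho^i\rceil$ and $0<h\leq1$. Draw $\theta$ from $\cN(0,\Id)$ and run any controller under $\dP_\theta^h$. Let $T_i$ be $\cF_{k_i}$-measurable estimators, and let $\mathcal{I}$ be a set of $m$ consecutive positive integers. Then the probability that
\begin{equation}\label{DESIGN}
\sum_{k<k_i}\|\Phi_k\|_{G^{-1}}^2\leq c\rho^i\quad\text{for all }i\in\mathcal{I}
\end{equation}
and
\begin{equation}\label{TOOGOOD}
I(h)\sum_{i\in\mathcal{I}}\rho^i\|T_i-\theta\|_G^2\leq(1-\eta)\frac{md^2}c
\end{equation}
is at most $C/m$, where $C$ depends only on $\rho$, $c$, $\eta$, $G$ and $\sigma$.
\end{thm}

\begin{proof}
Condition on the auxiliary draws. After a linear change of coordinates we may take $G=\Id$, the prior remaining a fixed Gaussian law. Let $\nu_i$ be the largest $n\leq k_i$ such that $\sum_{k<n}\|\Phi_k\|^2\leq c\rho^i$. The $\nu_i$ are nondecreasing stopping times. We set $T_i=0$ when $\nu_i<k_i$, which does not change the event under study.

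Put $r_i=(\rho^iI(h))^{-1/2}$. We give the observer the side information $\vartheta_i=\theta+Kr_i\zeta_i$, $i\geq0$, where the $\zeta_i$ are independent with density $\kappa(z)$ proportional to $(1-\|z\|^2)_+^4$. Let $\cG_i$ be generated by the outputs up to time $\nu_i$ and by $\vartheta_0,\ldots,\vartheta_i$. The ball with center $\vartheta_i$ and radius $Kr_i$ contains $\theta$, so projecting $T_i$ onto it can only reduce the error. We may thus assume that $T_i$ is $\cG_i$-measurable and that
$$
L_i:=r_i^{-2}\|T_i-\theta\|^2\leq4K^2 .
$$

The conditional density of $\theta$ given $\cG_i$ is continuously differentiable with compact support. Let $\Psi_i$ be the gradient of its logarithm, evaluated at $\theta$. Integration by parts gives
\begin{equation}\label{IPP}
\dE[(T_i-\theta)^T\Psi_i\,|\,\cG_i]=d .
\end{equation}
The vector $\Psi_i$ is the sum of the score of the prior, of the terms $\Phi_k$ times the score of $\veps_{k+1}$ for $k<\nu_i$, and of the terms $-\nabla\log\kappa(\zeta_l)/(Kr_l)$ for $l\leq i$. Given $\theta$, the terms of the last two kinds are martingale differences. Each noise density has Fisher information at most $I(h)$, by \eqref{BRUIJN}. Hence, if $K$ is large enough and $c_1=(1+\eta/4)c$,
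$$
\dE[\|\Psi_i-\Psi_j\|^2\,|\,\cG_j]\leq c_1r_i^{-2}\quad(j\leq i),\hspace{1cm}\dE\|\Psi_i\|^2\leq Cr_i^{-2}.
$$
The variables $z_j=r_j\dE[\|\Psi_j\|\,|\,\cG_j]$ are therefore bounded in $L^2$, and they satisfy $\dE[z_{j+1}|\cG_j]\leq\rho^{-1/2}z_j+\sqrt{c_1}$. Summing this inequality and using the orthogonality of the differences $z_{j+1}-\dE[z_{j+1}|\cG_j]$, we see that a sum of at most $m$ consecutive $z_j$ is bounded by $Cm$ plus a variable of $L^2$ norm $O(\sqrt m)$.

Fix an integer $u\geq1$, and let $j=i-u\geq0$. Writing $\Psi_i=(\Psi_i-\Psi_j)+\Psi_j$ in \eqref{IPP}, we get
$d\leq(c_1\dE[L_i|\cG_j])^{1/2}+2K\rho^{-u/2}z_j$, whence
$$
c_1\dE[L_i\,|\,\cG_{i-u}]\geq d^2-4dK\rho^{-u/2}z_{i-u}.
$$
Next, $L_i'=r_i^{-2}\|T_i-\vartheta_{i+u}\|^2$ is $\cG_{i+u}$-measurable and $|L_i-L_i'|\leq5K^2\rho^{-u/2}$. The bounded variables $L_i'-\dE[L_i'|\cG_{i-u}]$ are orthogonal when their indices differ by at least $2u$. Discarding the first $u$ indices of $\mathcal{I}$, we conclude that
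$$
\sum_{i\in\mathcal{I}}L_i\geq m\Bigl(\frac{d^2}{c_1}-C\rho^{-u/2}\Bigr)-\Xi,\hspace{1cm}\dE[\Xi^2]\leq C_um,
$$
where $C$ does not depend on $u$. Choose $u$ so that the bracket exceeds $(1-\eta/2)d^2/c$, and apply Chebyshev's inequality.
\end{proof}

\section*{Appendix B \\ Proofs of the main results}
\setcounter{section}{2}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{TLOW}]
The law of $(\veps_1,\veps_2)$ is absolutely continuous with respect to a Gaussian law, so it suffices to work under the measures $\dP_\theta$ of Appendix A. Fix a small $\eta>0$, put $c=(1+\eta)d$, and choose $\rho>1$ with $1-1/\rho\geq(1-\eta)\log\rho$. Let $k_i=\lceil\rho^i\rceil$, and let $T_i$ be the minimizer of least norm of
$$
\vartheta\longmapsto\sum_{k_{i-1}\leq k<k_i}(\vartheta^T\Phi_k+U_k-x_{k+1})^2 .
$$
This is an estimator, and Pythagoras' theorem gives
\begin{equation}\label{PYTH}
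R_{k_i}-R_{k_{i-1}}\geq\sum_{k_{i-1}\leq k<k_i}\bigl((T_i-\theta)^T\Phi_k\bigr)^2 .
\end{equation}

We group the indices $i$ into long blocks. Set
$$
t_l=(1+\eta)^l,\quad i_l=\lfloor t_l/\log\rho\rfloor,\quad N_l=k_{i_l},\quad m_l=i_l-i_{l-1},\quad h_l=e^{-t_{l+1}/2}.
$$
Then $\log N_l=t_l+O(1)$. Call $l$ \emph{active} if $J(h_l)\leq t_l^2$. For large active $l$, we have $h_l\geq1/N_l$ and $h_l^2J(h_l)\leq N_l^{-1-\eta/2}$, so Theorem \ref{TCOVER} applies with $N=N_l$.

Fix a positive definite matrix $G$ with rational entries. Let $\cE_l'(\theta)$ be the event that $\max_{k\leq N_l}|X_k|\leq N_l$ and that \eqref{DESIGN} and \eqref{TOOGOOD} hold with $h=h_l$ and $\mathcal{I}=(i_{l-1},i_l]$. Define $\cE_l(\theta)$ in the same way, with $1-2\eta$ in place of $1-\eta$ in \eqref{TOOGOOD}. Moving $\theta$ by at most $\tau\leq N_l^{-4}$ changes the square root of the left side of \eqref{TOOGOOD} by $o(1)$. Hence $\cE_l(\theta+\delta e_1)\subset\cE_l'(\theta)$ for large $l$ and $0\leq\delta\leq\tau$. Such a translation also changes the standard Gaussian measure $\mu$ on $\dR^d$ by at most $\tau$ in total variation. Theorems \ref{TCOVER} and \ref{TTREES} thus give, for large active $l$,
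$$
\int\dP_\theta(\cE_l(\theta))\,\mu(d\theta)\leq\tau+\frac C{\log N_l}+\int\dP_\theta^{h_l}(\cE_l'(\theta))\,\mu(d\theta)\leq\frac C{t_l}.
$$
By the Borel--Cantelli lemma and Fubini's theorem, for almost every $\theta$ the following holds $\dP_\theta$-a.s.: for each rational $G$, the event $\cE_l(\theta)$ occurs for only finitely many active $l$.

Take such a $\theta$ which is causal and controllable. Choose a rational $G$ such that $\Sigma-G$ is positive definite and $\tr(G^{-1}\Sigma)<c$. Consider a trajectory with the above property, for which the convergence in \eqref{IDEAL} holds and $\veps_k=o(k)$. We only need to bound $R_n/\Lambda_n$ along a sequence of times $n\to\infty$ on which this ratio is bounded. Along such a sequence, \eqref{IDEAL} and the monotonicity of the regret show that
$$
\frac1k\sum_{j<k}\Phi_j\Phi_j^T\longrightarrow\Sigma\quad\text{uniformly for }\Lambda_n^2\leq k\leq n .
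$$
Let $n$ be large, and let $l$ be active with $\Lambda_n^2\leq N_{l-1}$ and $N_l\leq n$. Then \eqref{DESIGN} holds. So does the bound on the outputs, since $|X_k|\leq|x_k|+|\veps_k|+\sqrt{R_n}$. As $\cE_l(\theta)$ does not occur, its third condition fails. In addition, the right side of \eqref{PYTH} is at least $(1-1/\rho)\rho^i\|T_i-\theta\|_G^2$. Using $I\leq J$, we obtain
$$
R_{N_l}-R_{N_{l-1}}\geq\Bigl(1-\frac1\rho\Bigr)\frac{(1-2\eta)m_ld^2}{cJ(h_l)}\geq(1-C\eta)\,d\int_{t_{l+1}}^{t_{l+2}}w(t)\,dt,
$$
with an absolute constant $C$. For inactive $l$, the last integral is at most $t_{l+2}/t_l^2$, which is summable. The intervals $[t_{l+1},t_{l+2}]$ with $\Lambda_n^2\leq N_{l-1}$ and $N_l\leq n$ cover $[0,\log n]$, except for an initial segment of length $O(\log\Lambda_n)$. By \eqref{LAMINT},
$$
R_n\geq(1-C\eta)\,d\,\Lambda_n-O(\log\Lambda_n).
$$
We conclude by letting $\eta$ tend to zero along a sequence.
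\end{proof}

\begin{proof}[Proof of Theorem \ref{TUP}]
Fix a causal and controllable $\theta$. In almost sure estimates, the constants may depend on the trajectory.

\smallskip
\emph{Step 1. Stability.} The control \eqref{CONTROL} is the \AA str\"om--Wittenmark control for the predictable reference $x_{n+1}-[u_n]_n$, which is bounded and has energy $o(n)$. For that control, with a causal and controllable plant and a noise moment of order greater than two, it is known that, with $\wh\pi_n=(\theta-\wh\theta_n)^T\Phi_n$,
\begin{equation}\label{KNOWN}
\frac{S_n}n\longrightarrow\Sigma,\qquad\|\wh\theta_n-\theta\|^2=O\Bigl(\frac{\log n}n\Bigr),\qquad\sum_{k\leq n}\wh\pi_k^2=O(\log n)\hspace{0.8cm}\text{a.s.}
\end{equation}
See \cite[Theorem 5]{BV10}, which builds on \cite{GC,LW82}. Since $\pi_n=\wh\pi_n-[u_n]_n$, it follows from \eqref{STATE} and Minkowski's inequality that $\sum_{k\leq n}\|\Phi_k\|^a=O(n)$ a.s. In particular $\|\Phi_n\|=O(n^{1/a})$. Thus, for large $n$, $|\wh\pi_n|\leq1/\log(n+2)$, and $[u_n]_n=u_n$ in the windows.

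By the H\"older and Markov inequalities, the sum of $\|\Phi_n\|^2$ over the steps of an epoch at which $W_n=0$ is $O(N\ell^{-b})$, where $b=1-2/a$. Hence $Q_n/n\to\Sigma$ a.s. Moreover, these steps contribute $O(\ell^{-b}\log N)$ to the regret, which is summable over the epochs.

At the other steps, $\pi_n$ is the projection of $(\theta-\check\theta_n)^TW_n$ onto an interval centered at $\wh\pi_n$, which eventually contains zero. Therefore
\begin{equation}\label{REDUCE}
R_n\leq\sum_{k<n}\bigl((\check\theta_k-\theta)^TW_k\bigr)^2+O(1)\hspace{1cm}\text{a.s.}
\end{equation}

\smallskip
\emph{Step 2. Coarse epochs.} Let $\overline\psi(v)=\dE[\psi(\veps_1+v)]$. We claim that, as $N\to\infty$ through coarse epochs and uniformly for $|v|\leq\ell^2/\sqrt N$,
\begin{equation}\label{PSI}
|\overline\psi(v)-v|\leq\frac{C|v|}{\ell^2},\qquad\dE[\psi^2(\veps_1+v)]\leq\frac{1+o(1)}{I(h)},\qquad\dE[\psi^4(\veps_1+v)]\leq\frac N{\ell^3}.
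\end{equation}
We have $\overline\psi(v)=I(h)^{-1}\int s_h(y)f_h(y-v)dy$, so $\overline\psi(0)=0$ and $\overline\psi{}'(0)=1$. Let $h_0=h/\sqrt2$, and let $V$ have density $f_{h_0}$ and be independent of $Z$. As $-f_h'=(s_{h_0}f_{h_0})*\varphi_{h_0}$,
$$
\overline\psi{}'(v)=\frac1{I(h)}\dE\Bigl[s_h(V+h_0Z)\,s_{h_0}(V)\exp\Bigl(\frac{vZ}{h_0}-\frac{v^2}{2h_0^2}\Bigr)\Bigr].
$$
The Cauchy--Schwarz inequality and \eqref{J1} give
$$
|\overline\psi{}'(v)-1|^2\leq\frac{I(h_0)}{I(h)}\bigl(e^{v^2/h_0^2}-1\bigr)\leq C\ell^4\ell^{-8},
$$
which proves the first bound. For $j=2,4$, Jensen's inequality and a Gaussian change of measure yield
$$
\dE[\psi^j(\veps_1+v)]\leq I(h)^{-j}\,\dE\Bigl[s_h^j(\veps_1+hZ)\exp\Bigl(\frac{vZ}h-\frac{v^2}{2h^2}\Bigr)\Bigr].
$$
By \eqref{BRUIJN}, the variable $hs_h(\veps_1+hZ)$ is sub-Gaussian. The event that it or $Z$ exceeds $\log N$ in modulus has probability at most $4e^{-(\log N)^2/2}$. By H\"older's inequality, this event contributes $o(1)$ to the last expectation. On its complement, the exponential is $1+o(1)$ and $s_h^2\leq(\log N)^2/h^2$. Since $I(h)$ is bounded below, the other two bounds in \eqref{PSI} follow.

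Finally, \eqref{J2} gives $J(\ell^3h)\leq I(h)+\ell^{-2}$. Hence, for any fixed $0<\gamma<1/2$ and all $n$ in a late coarse epoch,
\begin{equation}\label{VAR}
\frac1{I(h)}\leq\frac{1+o(1)}{J(n^{-\gamma})}.
\end{equation}

\smallskip
\emph{Step 3. Fine epochs.} Put $r_N=1/(\ell\sqrt N)$. We claim that, almost surely, all late fine epochs satisfy
\begin{equation}\label{DECODE}
\|\widetilde\theta_N-\theta\|\leq2r_N .
\end{equation}
Let $t$ be as in \eqref{CHOICE}. By Plancherel's formula, there is a probability measure $\nu$ such that
$\int(f_t(y)f_t(y+v))^{1/2}dy=\int\cos(v\xi)\,\nu(d\xi)$ for all $v$. We first bound from below
$$
\alpha_N=\int\min(1,r_N^2\xi^2)\,\nu(d\xi).
$$
Let $V,V'$ be independent $\cN(0,h^2-t^2)$ variables, let $\varrho(y)=f_t(y-V)/f_h(y)$, and let $s=\min(r-1,1/2)/2$. By Cauchy--Schwarz and (H1),
$$
\dE\int\varrho^{1+s}f_h\leq\Bigl(\int f_t^{1+2s}\Bigr)^{1/2}\Bigl(\int f_h^{1-2s}\Bigr)^{1/2}\leq C .
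$$
Distinguishing the cases $\varrho\leq N^{4/s}$ and $\varrho>N^{4/s}$, we have
$$
\varrho\log\varrho-\varrho+1\leq C(\log N)(\sqrt\varrho-1)^2+CN^{-2}\varrho^{1+s}.
$$
By convexity, and because $r_N\leq h$,
$$
\dE\int(\sqrt\varrho-1)^2f_h\leq\dE\bigl[\hel^2(f_t(\cdot-V),f_t(\cdot-V'))\bigr]\leq2\int\min(1,h^2\xi^2)\,\nu(d\xi)\leq\frac{2h^2\alpha_N}{r_N^2}.
$$
Combining these three inequalities with \eqref{MI}, \eqref{CHOICE} and $J(h)>\ell^4$, we find for large $N$ that
\begin{equation}\label{ALPHA}
\alpha_N\geq\frac{\ell^2\log(h/t)}{CN\log N}.
\end{equation}

By Step 1, in all late windows the regressors obey the linear recursion
$$
\Phi_{n+1}=\overline F\Phi_n+e_1\veps_{n+1}+e_*x_{n+1},\qquad\overline F=F+e_*(\theta-\wh\theta_N)^T .
$$
It is therefore enough to study $\widetilde\theta_N$ for the process which follows this recursion from time $N$, with the same noise. We condition on $\cF_N$ and assume that $\|\Phi_N\|^2\leq N$ and $\|\wh\theta_N-\theta\|\leq c_0$, both of which eventually hold. If $c_0$ is small enough, the matrices $\overline F$ are uniformly stable and satisfy $\max_{j<d}|\Delta^T\overline F{}^je_1|\geq\|\Delta\|/C$ for all $\Delta\in\dR^d$.

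Let $\theta_0$ be a grid point nearest to $\theta$, so that $\|\theta_0-\theta\|\leq\sqrt d\,t/N$. Replacing each $Z_i$ by $Z_i+(\theta_0-\theta)^T\Phi_{n_i}/t$ changes probabilities by at most $CN^{-1}\dE[(\sum_i\|\Phi_{n_i}\|^2)^{1/2}]=O(N^{-1/2})$. After this replacement, the ratio of the values of \eqref{MLE} at $\vartheta=\theta_0-\Delta$ and at $\theta_0$ is
$$
\mathcal{L}(\Delta)=\prod_{i<m}\frac{f_t(\veps_{n_i+1}+tZ_i+\Delta^T\Phi_{n_i})}{f_t(\veps_{n_i+1}+tZ_i)}.
$$
Given the past at time $n_i-d$ and the earlier $Z_j$, the variable $\Delta^T\Phi_{n_i}$ is a constant plus $\sum_{j<d}(\Delta^T\overline F{}^je_1)\veps_{n_i-j}$. Since $f$ is a density with finite variance, $|\wh f(\xi)|\leq1-\min(1,\xi^2)/C$. Thus, if $\|\Delta\|\geq r_N$, the square root of the $i$th factor has conditional mean
$$
\int\dE\bigl[\cos(\xi\Delta^T\Phi_{n_i})\,\big|\,\cF_{n_i-d}\bigr]\nu(d\xi)\leq1-\alpha_N/C .
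$$
The earlier factors are known under this conditioning, because $n_{i-1}+1=n_i-d$. Markov's inequality now gives $\dP(\mathcal{L}(\Delta)\geq1)\leq e^{-m\alpha_N/C}$.

The grid has at most $(CN/t)^d$ points. As $t\leq h/2$, the logarithm of this number is at most $C\log N\log(h/t)$. By \eqref{ALPHA}, $m\alpha_N\geq\ell\log(h/t)/(C\log N)$, which is of larger order. A union bound shows that \eqref{DECODE} fails with conditional probability $O(N^{-1/2})$. The claim follows from the Borel--Cantelli lemma.

\smallskip
\emph{Step 4. The regret.} When $W_n\neq0$, write $Y_{n+1}=\theta^TW_n+\xi_{n+1}+\delta_n$ as follows. In a coarse epoch,
$$
\xi_{n+1}=\psi(\veps_{n+1}+\wh\pi_n)-\overline\psi(\wh\pi_n),\qquad\delta_n=\overline\psi(\wh\pi_n)-\wh\pi_n .
$$
In a fine epoch, $\xi_{n+1}=0$ and $\delta_n=(\widetilde\theta_N-\theta)^TW_n$. When $W_n=0$, set both to zero. Then
$$
\check\theta_n-\theta=Q_{n-1}^{-1}(M_n+B_n),\qquad M_n=\sum_{k<n}W_k\xi_{k+1},\qquad B_n=\sum_{k<n}W_k\delta_k-\theta .
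$$
By \eqref{KNOWN}, we eventually have $|\wh\pi_n|\leq\ell^2/\sqrt N$ whenever $W_n\neq0$. So \eqref{PSI} and \eqref{DECODE} give $|\delta_n|\leq2r_N\|W_n\|$ for large $n$. Summing over the epochs, we obtain $\|B_n\|=O(\sqrt n/\ell_n)$, and hence
\begin{equation}\label{BIAS}
\sum_n(B_n^TQ_{n-1}^{-1}W_n)^2<\infty\hspace{1cm}\text{a.s.}
\end{equation}

For the martingale part we use the quadratic identity of Lai and Wei \cite{LW82}. Put $V_n=M_n^TQ_{n-1}^{-1}M_n$, $g_n=M_n^TQ_{n-1}^{-1}W_n$ and $\lambda_n=W_n^TQ_n^{-1}W_n$. Then $\lambda_n=O(\|W_n\|^2/n)\to0$, and the Sherman--Morrison formula gives
\begin{equation}\label{LYAP}
V_{n+1}=V_n-(1-\lambda_n)g_n^2+2(1-\lambda_n)g_n\xi_{n+1}+\lambda_n\xi_{n+1}^2 .
\end{equation}
By \eqref{PSI} and \eqref{VAR}, $\dE[\xi_{n+1}^2|\cF_n]\leq(1+o(1))/J(n^{-\gamma})$, which is bounded. The strong law for martingales shows that the cross terms in \eqref{LYAP} add up to $o(\sum_{k\leq n}g_k^2)+O(1)$. Moreover,
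$$
\sum_n\lambda_n^2\,\dE[\xi_{n+1}^4|\cF_n]\leq O(1)+C\sum_n\frac{\|W_n\|^2}{n\ell_n}<\infty,
$$
so the series $\sum\lambda_n(\xi_{n+1}^2-\dE[\xi_{n+1}^2|\cF_n])$ converges a.s. Since $V_n\geq0$, summing \eqref{LYAP} yields
$$
\sum_{k\leq n}g_k^2\leq(1+o(1))\sum_{k=1}^n\frac{\lambda_k}{J(k^{-\gamma})}+O(1)\hspace{1cm}\text{a.s.}
$$
We have $\sum_{k\leq n}\lambda_k\leq\log\det Q_n=d\log n+O(1)$, and the weights $1/J(k^{-\gamma})$ are nonincreasing. By Abel summation and \eqref{LAMINT},
$$
\sum_{k=1}^n\frac{\lambda_k}{J(k^{-\gamma})}\leq d\int_0^{\log n}w(2\gamma u)\,du+O(1)\leq\frac{d\Lambda_n}{2\gamma}+O(1).
$$
We combine this with \eqref{REDUCE} and \eqref{BIAS} through Minkowski's inequality, and let $\gamma$ increase to $1/2$. This proves the upper bound. The last assertion of the theorem follows from Theorem \ref{TLOW}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CTEST}]
By \eqref{LAMINT} and the substitution $h=e^{-t/2}$, the sequence $\Lambda_n$ is bounded if and only if \eqref{TEST} holds. It remains to apply Theorems \ref{TLOW} and \ref{TUP}.
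\end{proof}

\begin{proof}[Proof of Corollary \ref{CPOWER}]
For $\alpha>1$, we have $I_f=\alpha^2(\alpha+1)/(\alpha-1)$ and Remark \ref{RFISH} applies. For $\alpha<1$, let $V=\veps_1+hZ$ and $g(y)=e^{(y-1)/h}$. Integration by parts and Cauchy--Schwarz give
$$
I(h)\geq\frac{\dE[g'(V)]^2}{\dE[g^2(V)]}\geq\frac{\dE[g(\veps_1)]}{eh^2}\geq\frac{h^{\alpha-1}}C,
$$
so \eqref{TEST} holds.

Now let $\alpha=1$. Then $|f_h'|\leq1$ and $|f_h-f|\leq h$, so the region $|y|\leq1-2h$ contributes at most $2\log(1/h)$ to $I(h)$. By \eqref{BRUIJN}, its complement contributes at most
$h^{-2}\dE[Z^2\ind_{\{|\veps_1|>1-2h-h|Z|\}}]\leq\dE[Z^2(2+|Z|)^2]$.
On the region $h\log(1/h)\leq1-|y|\leq1/2$, we have $|f_h'|\to1$ and $f_h/f\to1$ uniformly. Hence $I(h)\sim2\log(1/h)$. By \eqref{MAXF}, the same is true of $J(h)$, and so $\Lambda_n\sim\log\log n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CLAC}]
Put $K_j=4^{-j}\omega_j^2$. With $v=1+h^2$, the density $f_h(y)$ is proportional to
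$$
e^{-y^2/(2v)}\Bigl(1+\sum_j2^{-j-1}e^{-\omega_j^2h^2/(2v)}\cos(\omega_jy/v)\Bigr).
$$
For $h\leq1$, this gives $|s_h(y)|\leq|y|+\sum_j2^{-j}\omega_je^{-\omega_j^2h^2/4}$. In the other direction, $\sqrt{I(h)}\geq\|f_h'\|_1\geq\omega_j|\wh f_h(\omega_j)|$. Therefore
\begin{equation}\label{ILAC}
I(h)\leq CK_j\quad\text{if }\omega_{j+1}^{-1/2}\leq h\leq1,\hspace{1cm}I(h)\geq K_j/C\quad\text{if }h\leq1/\omega_j .
\end{equation}
Let $1/\omega_{j+1}\leq h\leq1/\omega_j$. Using $J\geq I$, and taking $t=1/(2\omega_{j+1})$ in \eqref{DEFJ}, we get
$$
CJ(h)\geq\max\Bigl(K_j,\frac{4^{-j}}{h^2\log\omega_{j+1}}\Bigr).
$$
If moreover $h\geq(\log\omega_{j+1})^{-1/2}$, then $J(h)\leq CK_j$. Indeed, for $t\geq\omega_{j+1}^{-1/2}$ the quotient in \eqref{DEFJ} is at most $I(t)$. For smaller $t$, its numerator is bounded and its denominator is at least $1/4$. Consequently
$$
\frac{\log\log\omega_{j+1}-2\log\omega_j}{CK_j}\leq\int_{1/\omega_{j+1}}^{1/\omega_j}\frac{dh}{hJ(h)}\leq C\,\frac{\log\log\omega_{j+1}+\log\omega_j}{K_j}.
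$$
Since $\sum_jK_j^{-1}\log\omega_j<\infty$, the criterion follows. Finally, if $\omega_{j+1}=\exp(\omega_j^2)$, then \eqref{ILAC} shows that the integral of $1/(hI(h))$ over $[\omega_{j+1}^{-1/2},\omega_j^{-1}]$ is at least $4^j/C$.
\end{proof}

\end{document}
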